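# A Direct Proof of Global Stability for a Single dCVOC Converter with Small Integral Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives a short proof of the global stability theorem of Zhuang et al. for dispatchable current source virtual oscillator control (dCVOC). The setting is theirs: one converter with constant references, connected through a static line to a stiff grid of voltage $u_g>0$. We prove global asymptotic stability when the rotated active power margin $\sigma$ is positive and the gains satisfy $k_{\rm plli}/k_p^2<\sigma^2/(2u_g)$. The proof adds two scalar differential inequalities and needs no singular perturbation theory. The condition $\sigma>0$ is the one used in the original proof, although the original statement prints a different inequality, and we show that it is necessary. The same argument and gain bound cover an ideal limit on the current magnitude.

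## I. Introduction

Grid-following converters can lose synchronism when the grid is weak or its voltage drops [2]. For grid-forming converters, dispatchable virtual oscillator control offers almost global stability guarantees [3]. Using the duality between the two converter types [4], Zhuang et al. [1] designed a grid-following counterpart, dCVOC. Their main result [1, Prop. III.1] states that, under a power condition and for a sufficiently small integral gain, a converter on a stiff grid has a unique, globally asymptotically stable equilibrium.

The argument in [1], which is the only earlier one we know, follows the composite Lyapunov method for singularly perturbed systems [5, Sec. 11.5]. It computes and differentiates a quasi-steady state, studies a reduced system and a boundary-layer system, and bounds their interconnection. The required constants are delicate on an unbounded state space. In particular, [1, Eq. (21)] uses a positive lower bound on the quasi-steady current, but this current tends to zero as the frequency error grows.

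Contraction theory gives explicit bounds on time-scale separation [6]. However, it assumes a uniformly contracting reduced model and uniformly Lipschitz interconnections, and dCVOC has neither property globally.

We instead measure the current error by the rate of change of the current. In this variable, the full integrator equation displays its own damping, so no reduced system is needed. The underlying tools are classical. Using the size of a vector field as a Lyapunov function is Krasovskii's idea, which is applied to a fast subsystem in [7]. Weighted sums of absolute values of states or velocities are studied in [8]. Our contribution is to combine these tools with the identity (11) below.

The resulting proof is given in Appendix A and compared with the original in Table I. For a positive power margin and constant references, it yields an explicit gain bound and extends to an ideal current limiter.

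**Table I. Comparison of the two proofs**

| | Proof in [1] | Appendix A |
|---|---|---|
| Auxiliary systems | Reduced and boundary-layer systems | None |
| Current error | Distance to a moving quasi-steady state | Derivative of the current |
| Coupling terms | Three interconnection constants | Triangle inequality |
| Main tool | Singular perturbation theorem | Derivative of a modulus |
| Gain bound | Unspecified | $\sigma^2/(2u_g)$ |

## II. The Closed-Loop Model of dCVOC

### A. The Controller and the Grid

Let $i$ and $\theta_i$ be the magnitude and angle of the converter current. With gains $k_p,k_{\rm plli}>0$, the controller of [1] is

$$
\begin{aligned}
\dot\theta_i&=\omega_0+k_p(q_\varphi-q_\varphi^{\rm ref})+k_{\rm plli}\int i\,(q_\varphi-q_\varphi^{\rm ref})\,dt,\\
\dot i/i&=k_p(p_\varphi-p_\varphi^{\rm ref}).
\end{aligned}\tag{1}
$$

Here $\omega_0$ is the nominal frequency. For a rotation angle $\varphi$ and $\rho=e^{{\rm j}(\pi/2-\varphi)}$, the normalized powers are

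$$
p_\varphi+{\rm j}q_\varphi=\rho\,\frac{p+{\rm j}q}{i^2},\qquad
p_\varphi^{\rm ref}+{\rm j}q_\varphi^{\rm ref}=\rho\,\frac{p_{\rm ref}+{\rm j}q_{\rm ref}}{i_{\rm ref}^2}.
$$

The grid has constant voltage magnitude $u_g>0$, constant frequency $\omega_g$, and angle $\theta_g$. The line impedance is $Z_ge^{{\rm j}\varphi_g}=R_g+{\rm j}L_g$. In terms of the complex current $z=ie^{{\rm j}(\theta_i-\theta_g)}$, the power is $p+{\rm j}q=(u_g+Z_ge^{{\rm j}\varphi_g}z)z^*$, where $^*$ denotes conjugation. All references are constant.

### B. From Polar to Complex Coordinates

Define $w\in\mathbb C$, $\sigma,b\in\mathbb R$ and $\epsilon>0$ by

$$
w=\rho u_g,\qquad
-\sigma+{\rm j}b=\rho Z_ge^{{\rm j}\varphi_g}-(p_\varphi^{\rm ref}+{\rm j}q_\varphi^{\rm ref}),\qquad
\epsilon=\frac{k_{\rm plli}}{k_p^2}.\tag{2}
$$

The two power errors in (1) are the real and imaginary parts of $w/z-\sigma+{\rm j}b$. Let

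$$
x=\frac1{k_p}\Big(k_{\rm plli}\int i\,(q_\varphi-q_\varphi^{\rm ref})\,dt+\omega_0-\omega_g\Big),
$$

which is called $\omega_\Delta$ in [1]. A prime will denote the derivative with respect to $k_pt$. With $i=|z|$, the closed loop [1, Eq. (8)] becomes

$$
z'=\lambda(x)z+w,\qquad \lambda(x):=-\sigma+{\rm j}(b+x),\tag{3a}
$$

$$
x'=\epsilon\Big(\frac{\Im(wz^*)}{i}+b\,i\Big).\tag{3b}
$$

**Solutions through zero current:** The right side of (3b) is bounded near $z=0$ but undefined there. We take solutions to be locally absolutely continuous and to satisfy (3) almost everywhere. The value assigned at $z=0$ is irrelevant, because $z'=w\ne0$ there and so the zeros of $z$ are isolated.

A local solution also exists from $z=0$. To see this, replace the denominator in (3b) by $\max\{i,1/n\}$. The resulting fields are locally Lipschitz and locally bounded uniformly in $n$. By the Arzelà–Ascoli theorem, a subsequence of their solutions converges uniformly on a short interval. The limit satisfies (3a), hence $z$ has isolated zeros, and (3b) follows by dominated convergence. Our estimates hold for every solution, so uniqueness of solutions is not needed.

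## III. The Direct Stability Analysis

### A. The Equilibrium Point and Its Global Stability

At an equilibrium, (3a) gives $w=-\lambda(x)z$, so $z\neq0$. Equation (3b) then reads $0=-\epsilon ix$. Thus an equilibrium exists exactly when $\lambda(0)\ne0$, and it is the single point

$$
(z_s,0),\qquad z_s=\frac{w}{\sigma-{\rm j}b}.\tag{4}
$$

**Proposition III.1 (Global stability).** *Let $u_g>0$, and suppose that*

$$
\sigma=p_\varphi^{\rm ref}-Z_g\cos\Big(\frac\pi2+\varphi_g-\varphi\Big)>0,\tag{5}
$$

$$
0<\epsilon<\epsilon_s:=\frac{\sigma^2}{2u_g}.\tag{6}
$$

*Then (3) has the unique equilibrium (4), which is globally asymptotically stable on $\mathbb C\times\mathbb R$. Every solution converges exponentially, at a rate that may depend on its initial state.*

The proof is in Appendix A. For $\varphi=\pi/2$, condition (5) is $p_{\rm ref}>i_{\rm ref}^2R_g$, so $\sigma$ measures the margin of the active power reference over the line losses.

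Condition (5) is the hypothesis used in the proof in [1], just after its Eq. (22). The printed hypothesis [1, Eq. (11)] has $\sqrt{p_{\rm ref}^2+q_{\rm ref}^2}\,\sin\varphi$ in place of

$$
i_{\rm ref}^2\,p_\varphi^{\rm ref}=p_{\rm ref}\sin\varphi-q_{\rm ref}\cos\varphi.
$$

The two agree when $q_{\rm ref}=0$ and $p_{\rm ref}\ge0$, but not in general. The next result shows that using (5) loses nothing: it includes every grid and reference setting for which the conclusion of [1, Prop. III.1] can hold.

**Proposition III.2 (Necessity of the power condition).** *If $u_g>0$, $\epsilon>0$ and $\sigma\le0$, then (3) has no stable equilibrium.*

*Proof.* If $\lambda(0)=0$, there is no equilibrium. Otherwise put $\kappa=\epsilon|z_s|$ and $z=z_s(1+\eta)$. The linearization is $\eta'=\lambda(0)\eta+{\rm j}x$, $x'=\kappa\Im(\lambda(0)\eta)$, with characteristic polynomial

$$
s^3+2\sigma s^2+(\sigma^2+b^2+\kappa\sigma)s+\kappa(\sigma^2+b^2).\tag{7}
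$$

The constant term is positive, so there is a negative real root. The roots sum to $-2\sigma\ge0$, so another root has positive real part. ∎

For example, take $\varphi=\pi/2$, $p_{\rm ref}=0$, $q_{\rm ref}=i_{\rm ref}=1$ and $R_g=0.2$. The printed hypothesis holds, but $\sigma=-0.2$ and the equilibrium is unstable for every gain.

A gain restriction is also needed in general. If $\sigma>0$ and $b^2=2\sigma^2$, the Routh–Hurwitz test applied to (7) gives instability for $\epsilon>6\sqrt3\,\sigma^2/u_g$. Among bounds independent of $b$, (6) is therefore optimal up to a constant factor.

### B. The Extension to Current Limitation and LVRT

*1) Current limitation.* In [1], saturation holds the current magnitude at $i_{\max}>0$. We model this by cancelling outward radial motion at the limit, while keeping the angle and integrator equations. Thus (3a) is replaced by

$$
z'=\lambda(x)z+w-\mu z,\qquad
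\mu=\begin{cases}0,&i<i_{\max},\\ \max\{0,\Re(w/z)-\sigma\},&i=i_{\max}.\end{cases}\tag{8}
$$

This is the projection of (3) onto the tangent cones of the set $\{i\le i_{\max}\}$. A Lipschitz field projected in this way on a nonempty closed convex set has a solution from every point of the set [9]. Applied locally, this gives existence away from $z=0$. Near $z=0$ the limiter is inactive and Section II-B applies.

**Proposition III.3 (Stability with an ideal limiter).** *Let $u_g>0$ and assume (5) and (6). Then the system (8), (3b) has a unique equilibrium, which is globally asymptotically stable on $\{i\le i_{\max}\}$. If $|z_s|\le i_{\max}$, it is the point (4). Otherwise it has $x=0$ and $i=i_{\max}$.*

This is a precise form of [1, Prop. III.2]. Appendix B obtains it from Appendix A by changing the function $\lambda$.

*2) Low voltage ride through (LVRT).* A sag to a smaller positive $u_g$ leaves $\sigma$ unchanged and increases $\epsilon_s$. For fixed references, gains satisfying (6) at nominal voltage therefore satisfy it during the sag.

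If the references switch to new constants, (5) and (6) must be checked for those values. For $\varphi=\varphi_g$, condition (5) becomes $p_{\rm ref}L_g>q_{\rm ref}R_g$, so reactive injection into a lossy inductive line requires a positive active power reference. We make no claim for references that vary continuously with the terminal voltage.

## IV. Numerical Values of the Gain Bound

The simulations in [1] use $\epsilon=0.05$, with nominal references $p_{\rm ref}=i_{\rm ref}=1$ and $q_{\rm ref}=0$. Table II evaluates (6) at $u_g=1$ for their two lines. Every entry exceeds $0.05$. For these references and either rotation angle, Propositions III.1 and III.3 thus apply to the gains of [1] for all $0<u_g\le1$.

**Table II. The bound $\epsilon_s$, rounded down**

| Line | $\varphi=\pi/2$ | $\varphi=\varphi_g$ |
|---|---|---|
| Case 1: $R_g=0.05$, $L_g=0.65$ | 0.45 | 0.49 |
| Case 2: $R_g=0.2$, $L_g=0.25$ | 0.32 | 0.30 |

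## V. Conclusion

For one dCVOC converter with constant references, connected through a static line to a stiff grid with $u_g>0$, we have shown the following.

1. If $\sigma>0$ and $k_{\rm plli}/k_p^2<\sigma^2/(2u_g)$, one elementary Lyapunov inequality gives global asymptotic stability.
2. If $\sigma\le0$, the system without a limiter has no stable equilibrium.
3. The conditions in item 1 also give global asymptotic stability with the ideal limiter (8), even when the equilibrium lies on the limit.

Voltage-dependent references, line dynamics and multi-converter networks remain to be treated.

## Appendix A. Proof of Proposition III.1

*Proof.* Differential relations are understood almost everywhere. For a locally absolutely continuous real or complex function $y$,

$$
y'=\ell y+g\quad\Longrightarrow\quad |y|'\le(\Re\ell)\,|y|+|g|.\tag{9}
$$

Indeed, $|y|'=\Re(y^*y')/|y|$ where $y\neq0$. At a zero of $y$, the function $|y|$ is minimal, so its derivative vanishes if it exists.

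**Step 1: The current is bounded.** Put $c=\sigma/(2\epsilon)$. By (6), we can fix $R$ with $u_g/\sigma<R<c$. Applying (9) to (3a) gives

$$
i'\le u_g-\sigma i.
$$

Hence $i$ is bounded, and by (3b) so is $x'$. Solutions therefore exist for all positive times. Each enters the forward invariant set $\Omega=\{i\le R\}$ in finite time. The equilibrium is interior to $\Omega$, since $|z_s|\le u_g/\sigma$.

**Step 2: A Lyapunov function.** Define

$$
v=\lambda(x)z+w,\qquad V=|v|+c|x|,\qquad D=|v|+i|x|.\tag{10}
$$

Since $\Im(vz^*)=(b+x)i^2+\Im(wz^*)$ and $z'=v$, system (3) gives

$$
x'=-\epsilon i\,x+\epsilon\,\frac{\Im(vz^*)}{i},\qquad v'=\lambda(x)v+{\rm j}z\,x'.\tag{11}
$$

Using $|\Im(vz^*)|\le i|v|$ and (9), we obtain in $\Omega$

$$
|x'|\le\epsilon D,\qquad |x|'\le\epsilon\big(|v|-i|x|\big),\qquad |v|'\le-\sigma|v|+R|x'|.\tag{12}
$$

As $c\epsilon=\sigma/2$, it follows that

$$
V'\le-\sigma|v|+\epsilon RD+\frac\sigma2\big(|v|-i|x|\big)=-\epsilon(c-R)\,D.\tag{13}
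$$

**Step 3: Stability and convergence.** Because $\lambda$ is continuous and never zero, $(z,x)\mapsto(v,x)$ is a homeomorphism of $\mathbb C\times\mathbb R$. It sends the equilibrium to the origin, and $V$ is a norm in the new coordinates. By (13), this norm does not increase in $\Omega$, so the equilibrium is stable.

Now follow any solution after it enters $\Omega$. Since $V$ does not increase, $|x|$ and $|\lambda(x)|$ stay below some constant $K$. Therefore

$$
u_g|x|=|v-\lambda(x)z|\,|x|\le KD,\qquad\text{and so}\qquad V\le(1+cK/u_g)\,D.
$$

By (13), $V$ tends to zero exponentially. The same holds for $x$, and also for $z-z_s$, because $\lambda(0)(z-z_s)=v-(\lambda(x)-\lambda(0))z$. ∎

## Appendix B. Proof of Proposition III.3

*Proof.* Let $m(x)$ be the least $m\ge0$ with $|\lambda(x)-m|\ge u_g/i_{\max}$, and put

$$
\hat\lambda(x)=\lambda(x)-m(x)=-\sqrt{\max\{\sigma^2,\;u_g^2/i_{\max}^2-(b+x)^2\}}+{\rm j}(b+x).
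$$

The point $h(x)=-w/\hat\lambda(x)$ satisfies $|h|\le\min\{i_{\max},u_g/\sigma\}$, and $|h|=i_{\max}$ whenever $m>0$. We repeat Appendix A on $\{i\le i_{\max}\}$ with

$$
v=\hat\lambda(x)z+w=\hat\lambda(x)\,(z-h(x)).
$$

Step 1 holds because $\mu\ge0$. Since $\Im\hat\lambda=\Im\lambda$, the identity for $x'$ in (11) and the first two estimates in (12) are unchanged. At $z=h(x)$, formula (8) gives $\mu=m(x)$ and $z'=0$. Thus $(h(0),0)$ is an equilibrium of the stated form.

It remains to check the third estimate in (12). Subtracting $0=\lambda h+w-mh$ from (8) gives $z'=\lambda(z-h)-\mu z+mh$. Hence

$$
\begin{aligned}
\Re\big((z-h)^*z'\big)&=-\sigma|z-h|^2-\mu\,\Re\big((z-h)^*z\big)-m\,\Re\big((h-z)^*h\big)\\
&\le-\sigma|z-h|^2.
\end{aligned}\tag{14}
$$

The inequality is the usual monotonicity of normals to a disk: $\mu>0$ implies $|z|\ge|h|$, and $m>0$ implies $|h|\ge|z|$. Multiplying (14) by $|\hat\lambda|^2$ yields $\Re(v^*\hat\lambda z')\le-\sigma|v|^2$.

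The function $\hat\lambda$ is continuous and piecewise smooth. Its derivative in $x$ has modulus $1$ on the pieces where $m=0$, and modulus $|\hat\lambda|/|\Re\hat\lambda|\le u_g/(\sigma i_{\max})$ where $m>0$. It is therefore Lipschitz with constant $L=\max\{1,u_g/(\sigma i_{\max})\}$, and $Li\le\max\{i,u_g/\sigma\}\le R$ in $\Omega$. From $v'=\hat\lambda z'+z\,(\hat\lambda(x))'$ we obtain

$$
|v|'\le-\sigma|v|+Li\,|x'|\le-\sigma|v|+R|x'|.
$$

So (13) holds, and Step 3 applies with $\hat\lambda$ and $h(0)$ in place of $\lambda$ and $z_s$. The equilibrium is stable and attracts every solution, which also shows that it is unique. ∎
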